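# Strongly Rate-Preserving Distributional Robustness under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust evaluation of tail risk is most useful when it has the same size as the true risk. Deo (2025) constructed $\phi$-divergence balls for which, as the tail level $\beta\to0$, the ratio of worst-case to true risk tends to one under Weibull-type tails. Under heavy tails, only the ratio of the logarithms was shown to tend to one. We compute the worst-case risk with its exact constant. We show that Deo's theorem holds if and only if $\phi$ outgrows every polynomial, and that its design attains ratio one for no heavy-tailed law. We then prove that some centre attains ratio one for every radius if and only if $\phi$ is rapidly varying, and we build such a centre from data. One procedure, which is not told the tail class, attains ratio one almost surely for Weibull-type tails, lognormal tails, and power tails with logarithmic factors. Its error bound holds throughout the Fréchet and Gumbel domains and is optimal in order under heavy tails. In the multivariate heavy-tailed case, one ball serves a whole family of losses.

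## 1. Introduction

Capital and reliability requirements often concern losses rarer than any in the data. They must therefore be computed from an extrapolated model, which may be wrong. Distributionally Robust Optimization (DRO) responds by reporting the largest risk over a ball of distributions around that model [1].

Far in the tail, the ball can matter more than the data. Deo [6] showed that Wasserstein and polynomial divergence balls can change the growth rate of the risk, and proposed a rate-preserving extreme-value design, RPEV-DRO. Its main guarantee [6, Theorems 5.1 and 5.2] assumes that $\log\phi$ is regularly varying with positive index and that the tail class is known. Uniformly over the radius and the threshold, worst-case and true risk are then asymptotically equal for Weibull-type tails (*strong* rate preservation). For heavy tails their logarithms are asymptotically equal (*weak* rate preservation).

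The weak guarantee allows errors by unbounded factors. This paper determines those factors and when they can be removed.

**Measures of tail risk:** As in [6], we study weighted averages $\rho_{1-\beta}$ of the quantiles beyond level $1-\beta$. Conditional Value-at-Risk (CVaR) is the case of constant weight. We do not assume coherence.

### 1.1 Main Contributions

We address two questions.

- **(Q1) Exact inflation.** By what factor does a divergence ball increase the tail risk, and which divergences preserve its rate?
- **(Q2) Strong preservation.** Can a data-driven ball of fixed radius recover a heavy-tailed risk up to a factor $1+o(1)$?

**i) Exact worst-case risk.** Theorem 3.1 gives an asymptotic equivalent of the worst-case risk for every $\phi$ that is regularly varying with index in $(1,\infty]$. Theorem 3.2 shows that the conclusion of [6, Theorem 5.1] holds exactly when $\log\phi(x)/\log x\to\infty$. It also shows that RPEV-DRO is never strongly rate-preserving under heavy tails.

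**ii) Divergences that allow strong preservation.** For a heavy-tailed law, a single centre can be strongly rate-preserving for all radii if and only if $\phi$ is rapidly varying (Theorem 4.1).

**iii) A data-driven design.** Our main result, Theorem 4.2, constructs a centre $\tilde Q_n$ from $n$ samples of $Q$ such that, almost surely,
$$
\left|\log\frac{\text{worst-case risk around }\tilde Q_n}{\rho_{1-\beta}(Q)}\right|\le C\,\omega_Q(\log n)+o(1).
$$
The bound is uniform over the radius, the threshold and the polynomially small levels considered in [6]. Here $\omega_Q$ is an explicit approximation error. This yields both guarantees of [6, Theorem 5.2] without knowledge of the tail class. It also yields strong preservation for tails such as $cx^{-\gamma}(\log x)^k(1+o(1))$, with no rate imposed on the $o(1)$, and for the lognormal. Proposition 4.1 shows that no procedure can remove the term $\omega_Q$.

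**iv) Multivariate extension.** Under multivariate regular variation, one ball gives the same bound for a whole family of losses, and robust decisions are asymptotically optimal (Theorem 5.1).

All results are asymptotic. We make no claim about performance in small samples.

### 1.2 Related work on robust tail risk

A divergence ball acts on a single quantile by changing its level [9]. Asymptotics of the resulting tail probabilities appear in [3, 4], and [10] describes which tails a ball contains. For chance constraints, [7] identifies divergences whose cost is at most logarithmic. Our problem differs because one divergence budget is shared among a continuum of quantiles.

The closest later work is by Pardhi and Deo [12]. For tails asymptotic to $cx^{-\gamma}$, their Theorem 2 recovers the optimal portfolio risk with a $p$-Wasserstein ball of radius $o(\beta^{1/p-1/\gamma})$. They also prove optimality of data-driven portfolios, and a central limit theorem that has no counterpart here.

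Our extrapolation step builds on de Valk [8], who fitted the log-quantile, as a function of $\log(1/\beta)$, through three widely spaced order statistics. We add a linear term and a fourth order statistic.

| | This paper | Deo [6] | Pardhi–Deo [12, Thm. 2] |
|---|---|---|---|
| Tails with ratio $\to1$ | Weibull-type, lognormal, power with logarithmic factors | Weibull-type | Asymptotically Pareto |
| Radius | Fixed | Fixed | Vanishing at a tail-dependent rate |
| Tail class must be known | No | Yes | Yes |

**Structure of Paper:** Section 2 gives the assumptions, and Section 3 computes the worst-case risk. Section 4 presents the design, and Section 5 extends it to vectors. Proofs are in the appendices.

**Notation:** We write $\bar F_P$ for the survival function of $P$, and $a\sim b$ for $a/b\to1$. For $p\in(1,\infty]$, let $p'=p/(p-1)$, with $\infty'=1$.

## 2. Problem Setup and Modeling Assumptions

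**Definition 1.** An eventually positive measurable function $f$ is in $\mathrm{RV}(p)$ if $f(\lambda x)/f(x)\to\lambda^p$ as $x\to\infty$, for every $\lambda>1$. It is *slowly varying* if $p=0$ and *rapidly varying* if $p=\infty$.

For finite $p$ the convergence is locally uniform in $\lambda>0$. Potter's bound states that, for each $\eta>0$ and all large $x$, we have $f(\lambda x)\le2\lambda^{p+\eta}f(x)$ for all $\lambda\ge1$. See [2, Theorems 1.5.2 and 1.5.6].

### 2.1 Problem Formulation

Let $w$ be a probability density on $(0,1]$. Define
$$
v_{1-s}(P)=\inf\{z:\bar F_P(z)\le s\},\qquad \rho_{1-\beta}(P)=\int_0^1w(t)\,v_{1-\beta t}(P)\,dt .
$$
The divergence ball and the worst-case risk are
$$
\mathcal B_{\phi,\delta}(R)=\Big\{P\ll R:\int\phi\Big(\frac{dP}{dR}\Big)dR\le\delta\Big\},\qquad
W_{\beta,\delta}(R)=\sup_{P\in\mathcal B_{\phi,\delta}(R)}\rho_{1-\beta}(P).
$$

**Definition 2** (following [6]). A family of balls is *strongly rate-preserving* for $Q$ if $W_{\beta,\delta}(R)/\rho_{1-\beta}(Q)\to1$ as $\beta\to0$, uniformly over its tuning parameters. It is *weakly rate-preserving* if the same holds for the ratio of the logarithms.

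**Assumption 1 (Divergence).** The function $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite on $(0,\infty)$. It satisfies $\phi(1)=0$ and $\phi(x)/x\to\infty$.

Put
$$
\psi(x)=\phi(x)/x,\qquad m(t)=\max\{x\ge1:\psi(x)\le t\}\quad(t\ge0).
$$

**Lemma 2.1.** *The function $\psi$ is nondecreasing on $[1,\infty)$. The function $m$ is continuous and increases to infinity, and $\psi(m(t))=t$. Moreover:*

1. *$\log\phi(x)/\log x\to\infty$ if and only if $\log m(t)=o(\log t)$.*
2. *$\phi\in\mathrm{RV}(\infty)$ if and only if $m\in\mathrm{RV}(0)$. If $\phi\in\mathrm{RV}(p)$ with $1<p<\infty$, then $m\in\mathrm{RV}(p'-1)$.*

The growth condition of [6] implies $\phi\in\mathrm{RV}(\infty)$. The converse fails, for example when $\phi(x)=\exp(\log^2x)$ for large $x$.

### 2.2 Assumptions on Tail Behavior and Risk Measure

We index quantiles by $y=\log(1/s)$ and write
$$
U_P(y)=v_{1-e^{-y}}(P),\qquad V_P(y)=\log U_P(y).
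$$

**Assumption 2 (Tail).** $U_Q$ is eventually positive, and there is $\xi\ge0$ such that $V_Q(y+s)-V_Q(y)\to\xi s$ as $y\to\infty$, for every $s$.

This says that $t\mapsto v_{1-1/t}(Q)$ is in $\mathrm{RV}(\xi)$, so that $V_Q(y)=\xi y+o(y)$. It holds for every law with positive right endpoint in a max-domain of attraction [5, Section 1.2]. In particular, it covers the two classes of [6]:

- *heavy tails*, $\bar F_Q\in\mathrm{RV}(-\gamma)$, for which $\xi=1/\gamma$;
- *Weibull-type tails*, $-\log\bar F_Q\in\mathrm{RV}(\gamma)$, for which $U_Q\in\mathrm{RV}(1/\gamma)$ and $\xi=0$.

**Assumption 3 (Weight).** For some $r>\xi$, we have $\mu(r):=\int_0^1w(t)t^{-r}dt<\infty$.

The weights of [6] behave like $t^\kappa$, up to a slowly varying factor, with $\kappa+1>\xi$. They therefore satisfy this assumption. Assumptions 1–3 are in force throughout.

## 3. Exact Conservativeness of Divergence Based DRO

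We first separate the ball from its centre by a standard rearrangement argument; compare [13]. Let $\mathcal H_\delta$ be the set of inverses $H$ of the functions $u\mapsto\int_0^uf$, where $f$ is a nonincreasing probability density on $(0,1)$ with $\int_0^1\phi(f)\le\delta$.

**Lemma 3.1 (Quantile form of the worst case).** *Let $R$ be any law.*

1. *We have*
$$
W_{\beta,\delta}(R)=\sup_{H\in\mathcal H_\delta}\int_0^1w(t)\,v_{1-H(\beta t)}(R)\,dt. \tag{1}
$$
2. *Each $H\in\mathcal H_\delta$ is convex. It has the form $H(s)=\int_0^s1/a$ for a positive nonincreasing function $a$, called its profile, and*
$$
\int_0^1\psi(a)\le\delta,\qquad a(s)\le m(\delta/s),\qquad \frac{s}{m(\delta/s)}\le H(s)\le s. \tag{2}
$$
3. *Conversely, let $\beta\le1/2$, let $a:(0,\beta]\to[1,\infty)$ be measurable, and put $H(s)=\int_0^s1/a$. The integral in (1) is at most $W_{\beta,\delta}(R)$ whenever*
$$
\int_0^\beta\psi(a)+2\phi(1/2)\,(\beta-H(\beta))\le\delta. \tag{3}
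$$

To allow estimated centres, we work with sequences. Call $(R_j,y_j)$ *$\xi$-regular* if $y_j\to\infty$, $U_{R_j}(y_j)>0$ and
$$
\sup_{y\ge y_j}\big|V_{R_j}(y+s)-V_{R_j}(y)-\xi s\big|\to0\quad\text{for every }s>0.
$$
Summing unit increments shows that, for each $\eta>0$ and all large $j$,
$$
U_{R_j}(y+s)\le e^{(\xi+\eta)(s+1)}U_{R_j}(y)\qquad(y\ge y_j,\ s\ge0). \tag{4}
$$
With $\beta_j=e^{-y_j}$, dominated convergence then gives
$$
\rho_{1-\beta_j}(R_j)\sim\mu(\xi)\,U_{R_j}(y_j). \tag{5}
$$
This applies in particular to $R_j=Q$.

**Theorem 3.1 (Exact Worst-Case Risk).** *Let $\phi\in\mathrm{RV}(p)$ with $1<p\le\infty$, and suppose $r>\xi p'$. Let $(R_j,y_j)$ be $\xi$-regular and put $\beta_j=e^{-y_j}$.*

1. *If $\delta_j/\beta_j\to\infty$, then*
$$
W_{\beta_j,\delta_j}(R_j)\sim K_p\,U_{R_j}\big(y_j+\log m(\delta_j/\beta_j)\big),
$$
*where*
$$
K_p=\sup\Big\{\int_0^1w(t)\Big(\int_0^t\frac{ds}{a(s)}\Big)^{-\xi}dt:\ a\ge0,\ \|a\|_{L^{p-1}(0,1)}\le1\Big\}<\infty .
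$$
*In particular $K_\infty=\mu(\xi)$, and $K_p=1$ when $\xi=0$.*

2. *Suppose $\phi>0$ on $(1,\infty)$. If $\delta_j/\beta_j\to0$, then $W_{\beta_j,\delta_j}(R_j)\sim\rho_{1-\beta_j}(R_j)$. The converse holds when $\xi>0$.*

For $p<\infty$ and heavy tails, part 1 refines the logarithmic asymptotics of [6, Theorem 4.1]. For CVaR with $\gamma=1/\xi>p'$, the constant is
$$
K_p=\frac{\gamma}{\gamma-p'}\Big(\frac{\gamma-p'}{p'}\Big)^{p'/\gamma}\big(p'\,\mathrm B(p',\gamma-p')\big)^{1/\gamma}, \tag{6}
$$
where $\mathrm B$ is the beta function. Tang and Yang [14] found the same constant for Haezendonck–Goovaerts risk measures.

### 3.1 Consequences for RPEV-DRO

Fix $\varepsilon\in(0,1/2)$ and let $\Theta=[\varepsilon,1-\varepsilon]$. For $\theta\in\Theta$ and $y=\log(1/\beta)$, the RPEV centre $R=Q^{(\theta)}_\beta$ has the quantiles of $Q$ up to $\theta y$. For $z\ge\theta y$, its quantiles are
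$$
U_R(z)=\begin{cases}U_Q(\theta y)\,e^{\xi(z-\theta y)}&\text{for heavy tails},\\[2pt] U_Q(\theta y)\,\big(z/(\theta y)\big)^{1/\gamma}&\text{for Weibull-type tails}.\end{cases} \tag{7}
$$
For heavy tails, write $v_{1-s}(Q)=s^{-\xi}\ell(1/s)$ with $\ell$ slowly varying.

**Theorem 3.2 (Sharp Form of the RPEV Guarantee).** *Let $\Delta\subset[0,\infty)$ be compact with $\max\Delta>0$. Consider the balls $\mathcal B_{\phi,\delta}(Q_\beta^{(\theta)})$ for $(\theta,\delta)\in\Theta\times\Delta$.*

1. *For each heavy-tailed $Q$, the family is weakly rate-preserving if and only if $\log\phi(x)/\log x\to\infty$. For each Weibull-type $Q$, the same condition is necessary and sufficient for strong preservation.*
2. *If $Q$ is heavy-tailed, $\phi\in\mathrm{RV}(\infty)$ and $0\notin\Delta$, then uniformly on $\Theta\times\Delta$,*
$$
\frac{W_{\beta,\delta}(Q_\beta^{(\theta)})}{\rho_{1-\beta}(Q)}\sim m(1/\beta)^{\xi}\,\frac{\ell(\beta^{-\theta})}{\ell(\beta^{-1})}. \tag{8}
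$$
3. *There is no heavy-tailed $Q$ and no $\phi$ for which the family is strongly rate-preserving.*

For the divergence $\phi(x)=e^{x-1}-x$ used in [6], we have $m(t)\sim\log t$. RPEV-DRO then overstates a Pareto risk by the factor $(\log(1/\beta))^{1/\gamma}$. If instead $\ell(t)=\exp\sqrt{\log t}$, the ratio (8) tends to zero.

## 4. Design of Strongly Rate-Preserving DRO Formulations

The first factor in (8) comes from the ball and the second from the extrapolation. We treat them in turn.

### 4.1 Choice of Divergence and Centre

Define the increasing homeomorphism of $\mathbb R$
$$
\tau(y)=y+\log m(e^y).
$$
If $\phi$ is rapidly varying, Theorem 3.1 says that a ball of any fixed positive radius moves the level $y$ to $\tau(y)+o(1)$. Composing the quantile function of the centre with $\tau^{-1}$ cancels this move. No other divergence admits such a correction.

**Theorem 4.1 (Divergences Allowing Strong Preservation).** *Let $Q$ be heavy-tailed. The following are equivalent.*

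1. *There is a law $R$ such that $W_{\beta,\delta}(R)\sim\rho_{1-\beta}(Q)$ as $\beta\to0$, for every $\delta>0$.*
2. *$\phi$ is rapidly varying.*

*In that case one may take $U_R(y)=U_Q(\tau^{-1}(y))$ for large $y$, and the convergence is locally uniform in $\delta>0$.*

The centre here does not depend on $\beta$. Some such restriction is needed, since a point mass at $\rho_{1-\beta}(Q)$ would work for every $\phi$.

### 4.2 Data Driven Implementation

Let $Z_1,Z_2,\ldots$ be i.i.d. with law $Q$. Fix $M>1$ and $0<c_-<c_+$. We consider the levels $\beta\in I_n=[c_-n^{-M},c_+n^{-1}]$, which include those of [6, Theorem 5.2].

Put $N=\log n$. Let $\hat U(y)$ be the $(\lfloor ne^{-y}\rfloor+1)$th largest observation, and let $\hat V=\log\hat U$. We extrapolate within the family
$$
\mathcal G=\{g:(0,\infty)\to\mathbb R:\ g''(x)=cx^{\vartheta-2}\text{ for some }c\in\mathbb R,\ \vartheta\in[0,1]\}.
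$$
Its members are affine functions plus a multiple of $\log x$, $x^\vartheta$ or $x\log x$.

**Algorithm 1 (Construction of the centre).** The input is the sample and a threshold exponent $\theta\in\Theta$.

1. **Fit.** Choose $\hat g\in\mathcal G$ minimizing $\max_{1\le i\le4}|g(i\theta/4)-\hat V(i\theta N/4)|$. On $[M+1,\infty)$, replace $\hat g$ by its tangent at $M+1$.
2. **Extrapolate.** Let $\hat Q_n$ have the empirical quantiles for $y\le\theta N$. For $y>\theta N$, put
$$V_{\hat Q_n}(y)=\max\Big\{\hat V(\theta N),\ \max_{\theta\le x\le y/N}\hat g(x)\Big\}.$$
3. **Recentre.** Let $\tilde Q_n$ have the empirical quantiles for $y\le\theta N$. For $y>\theta N$, put
$$U_{\tilde Q_n}(y)=U_{\hat Q_n}\big(\max\{\theta N,\tau^{-1}(y)\}\big).$$

Almost surely, the four order statistics are positive for all large $n$. For each $\vartheta$, Step 1 is a small linear program. A minimizer exists by Lemma A.1, and any minimizer may be used. Neither centre depends on $\beta$, $\delta$ or $w$.

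With $J=[\varepsilon/4,M+1]$, define
$$
\omega_Q(N)=\inf_{g\in\mathcal G}\ \sup_{x\in J}|V_Q(Nx)-g(x)|.
$$

**Theorem 4.2 (Uniform Accuracy of Data-Driven DRO).** *There is a constant $C$, depending only on $\varepsilon$ and $M$, with the following properties.*

1. *Let $\phi$ be rapidly varying and let $\Delta\subset(0,\infty)$ be compact. Then, almost surely,*
$$
\sup_{\theta\in\Theta,\ \delta\in\Delta,\ \beta\in I_n}\left|\log\frac{W_{\beta,\delta}(\tilde Q_n)}{\rho_{1-\beta}(Q)}\right|\le C\,\omega_Q(\log n)+o(1). \tag{9}
$$
2. *Let $\phi\in\mathrm{RV}(p)$ with $1<p\le\infty$ be positive on $(1,\infty)$. Suppose $r>\xi p'$, and let $d_n\downarrow0$. Then (9) holds with the centre $\hat Q_n$ and the radii $0\le\delta\le d_n\beta$.*

**Corollary 4.1.** *Both designs are almost surely strongly rate-preserving in each of these cases:*

- *(a) $Q$ is of Weibull type;*
- *(b) $\bar F_Q(x)\sim x^{-\gamma}A(\log x)$ with $\gamma>0$ and $A\in\mathrm{RV}(k)$ for some $k\in\mathbb R$;*
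- *(c) $V_Q(y)=c_0+c_1y^\vartheta+o(1)$ for some $\vartheta\in(0,1)$.*

*They are almost surely weakly rate-preserving whenever $V_Q$ is regularly varying and unbounded. This includes every heavy-tailed $Q$.*

Case (b) contains all asymptotically Pareto laws, the log-gamma laws, and the tail $0.2x^{-3.4}\log x$ simulated in [6]. Case (c) contains the lognormal laws, because the standard normal law has $U(y)=\sqrt{2y}+o(1)$.

**Remark 1.** Strong preservation leaves no asymptotic safety margin, so (9) is not a confidence bound. In cases (a)–(c), multiplying the quantiles of the centre by $c>1$ makes the ratio tend to $c$, by (1). The robust value then eventually exceeds the true risk by a chosen margin.

The term $\omega_Q$ in (9) is unavoidable.

**Proposition 4.1 (Lower Bound).** *Let $0<\xi<r$ and $q>1$. Let $b$ be regularly varying with $1\le b(y)=o(y)$. For every sequence of positive estimators $T_n=T_n(Z_1,\ldots,Z_n)$, there is a law $Q$ with $\bar F_Q\in\mathrm{RV}(-1/\xi)$ and $\omega_Q=O(b)$ such that*
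$$
\limsup_{n\to\infty}\ \mathbb P\left(\Big|\log\frac{T_n}{\rho_{1-n^{-q}}(Q)}\Big|\ge\frac{b(\log n)}3\right)\ge\frac12 .
$$

Taking $b=1$ shows that no procedure is strongly rate-preserving for all heavy-tailed laws. A restriction such as (b) is therefore necessary.

## 5. Multivariate Extension

For a single loss $L(X)$, Theorem 4.2 applies directly to the observed losses. To choose among decisions, we need one ball on $\mathbb R^d$ that is accurate for many losses at once.

**Assumption 4.** The law $Q$ of $\|X\|$ satisfies $\bar F_Q\in\mathrm{RV}(-\gamma)$. Given $\|X\|>t$, the law of $X/\|X\|$ converges weakly to a law $\Psi$ as $t\to\infty$. The losses $L\in\mathcal L$ are positively homogeneous of degree one and share a Lipschitz constant $C_0$. The numbers $c(L)=(\int L_+^\gamma\,d\Psi)^{1/\gamma}$ are bounded away from zero.

Given i.i.d. copies $X_1,\ldots,X_n$, build $\tilde Q_n$ from their norms. Let $\tilde P_n$ be the law of $TS$, where $T\sim\tilde Q_n$ and, independently, $S$ is uniform on the directions $X_i/\|X_i\|$ with $\|X_i\|>\log n$. The product form follows [12]. For linear losses, $c(L)^\gamma$ is the extreme risk index of [11].

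Let $\rho_{1-\beta}(L)$ denote the true risk of $L(X)$, and put
$$
\hat\rho_n(L)=\sup_{P\in\mathcal B_{\phi,\delta}(\tilde P_n)}\rho_{1-\beta}(P\circ L^{-1}).
$$

**Theorem 5.1 (One Ball for All Losses).** *Let Assumption 4 hold, with $\phi$ and $\Delta$ as in Theorem 4.2(1). Almost surely, uniformly over $\theta\in\Theta$, $\delta\in\Delta$ and $\beta\in I_n$,*
$$
\sup_{L\in\mathcal L}\left|\log\frac{\hat\rho_n(L)}{\rho_{1-\beta}(L)}\right|\le C\,\omega_Q(\log n)+o(1).
$$
*If $\hat L_n$ minimizes $\hat\rho_n$ over $\mathcal L$ up to a factor $1+o(1)$, then $\rho_{1-\beta}(\hat L_n)\sim\inf_{L\in\mathcal L}\rho_{1-\beta}(L)$. This last conclusion needs no condition on $\omega_Q$.*

## Appendix A. Proofs of Main Results

We prove uniform statements by taking arbitrary sequences of the parameters.

### A.1 Proofs from Section 3

**Proof of Lemma 3.1.** The map $u\mapsto v_{1-u}(R)$ carries Lebesgue measure on $(0,1)$ to $R$. Let $f$ be a density with $\int\phi(f)\le\delta$ and inverse distribution function $H$. By the data-processing inequality, the same map carries $f(u)\,du$ to a law $P\in\mathcal B_{\phi,\delta}(R)$. By monotonicity, $v_{1-s}(P)=v_{1-H(s)}(R)$ for almost every $s$. This proves "$\ge$" in (1).

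For the reverse inequality, take $P$ in the ball. Put $f_0(u)=\frac{dP}{dR}(v_{1-u}(R))$, and let $f$ be its decreasing rearrangement. Then $\int\phi(f)=\int\phi(f_0)\le\delta$, and
$$
\bar F_P(z)=\int_0^{\bar F_R(z)}f_0\le\int_0^{\bar F_R(z)}f .
$$
Let $H$ correspond to $f$. At $z=v_{1-H(s)}(R)$, the right side is at most $s$. Hence $v_{1-s}(P)\le v_{1-H(s)}(R)$, which proves (1).

For part 2, the function $u\mapsto\int_0^uf$ is concave and at least $u$. So $H$ is convex and $H(s)\le s$. The profile is $a=f\circ H$, and a change of variables gives
$$\int_0^1\psi(a)=\int_{\{f>0\}}\phi(f)\le\delta.$$
If $a(s)>1$, monotonicity gives $s\psi(a(s))\le\delta$. Jensen's inequality on $(0,H(s))$ gives $s\psi(s/H(s))\le\delta$. These bounds prove (2).

For part 3, extend $H$ affinely on $[\beta,1]$ so that $H(1)=1$. The associated density has divergence $\int_0^\beta\psi(a)$ on $(0,H(\beta))$. On the rest of $(0,1)$ it equals $h=(1-\beta)/(1-H(\beta))\in[1/2,1]$. Convexity gives $\phi(h)\le2(1-h)\phi(1/2)$, so the total divergence is at most the left side of (3). The first paragraph now applies. ∎

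**Proof of Theorem 3.1.** For part 1, put $m_j=m(\delta_j/\beta_j)\to\infty$ and $z_j=y_j+\log m_j$.

**Upper bound.** Given $H_j\in\mathcal H_{\delta_j}$, define
$$
g_j(t)=\frac{m_jH_j(\beta_jt)}{\beta_j}=\int_0^t\frac{1}{a_j},\qquad
E_j(t)=\frac{U_{R_j}(z_j-\log g_j(t))}{U_{R_j}(z_j)}.
$$
Here $m_ja_j(t)$ is the profile of $H_j$ at $\beta_jt$. The integral in (1) equals $U_{R_j}(z_j)\int wE_j$. Since $\psi(m_j)=\delta_j/\beta_j$, (2) gives
$$
\int_0^1\frac{\psi(m_ja_j(t))}{\psi(m_j)}\,dt\le1. \tag{10}
$$
By (2) and Potter's bound for $m$, we have $g_j(t)\ge t^{p'+\eta}/2$ for large $j$. Choose $\eta$ with $(p'+\eta)(\xi+\eta)\le r$. Then (4) gives $0\le E_j(t)\le C_1t^{-r}$, with $C_1$ independent of $j$ and $H_j$.

The supremum in (1) is therefore finite. Choose $H_j$ attaining it up to a factor $1+o(1)$. By Helly's theorem, every subsequence has a further subsequence along which the monotone functions $a_j$ converge pointwise to some $a$ with values in $[0,\infty]$.

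Fatou's lemma in (10) gives $\|a\|_{L^{p-1}}\le1$. For $p=\infty$, this holds because the integrand diverges wherever $a>1$. Fatou's lemma also gives
$$\liminf_j g_j(t)\ge g(t):=\int_0^t1/a.$$
Since $z_j-y_j\to\infty$, regularity and monotonicity imply $\limsup_jE_j(t)\le g(t)^{-\xi}$. The right side is read as $1$ when $\xi=0$. The reverse Fatou lemma now yields $\limsup_j\int wE_j\le K_p$.

**Lower bound.** Let $a$ be feasible for $K_p$, put $g(t)=\int_0^t1/a$, and fix $\eta\in(0,1)$. For large $k$, the function
$$a^{(k)}=(1-\eta)\min\{\max\{a,1/k\},k\}$$
has $\|a^{(k)}\|_{L^{p-1}}<1$.

Use the profile $s\mapsto m_ja^{(k)}(s/\beta_j)$, which is at least one for large $j$. The left side of (3), divided by $\delta_j$, is
$$
\int_0^1\frac{\psi(m_ja^{(k)})}{\psi(m_j)}+O(\beta_j/\delta_j).
$$
Its limit is $\int(a^{(k)})^{p-1}<1$ for finite $p$, and $0$ for $p=\infty$. So (3) holds for large $j$.

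We also have $\int_0^t1/a^{(k)}\le(g(t)+1/k)/(1-\eta)$. Fatou's lemma therefore gives
$$
\liminf_j\frac{W_{\beta_j,\delta_j}(R_j)}{U_{R_j}(z_j)}\ge(1-\eta)^\xi\int_0^1w(t)\,(g(t)+1/k)^{-\xi}dt .
$$
Let $k\to\infty$ and $\eta\to0$, and take the supremum over $a$. This proves part 1 and shows that $K_p\le C_1\mu(r)$. For $p=\infty$ the optimal choice is $a=1$.

**Part 2.** Suppose $\delta_j/\beta_j\to0$. For each $t$, we have $m(\delta_j/(\beta_jt))\to m(0)=1$. For large $j$, this quantity is at most $m(1/t)=O(t^{-(p'-1+\eta)})$. By (1), (2), (4) and dominated convergence,
$$W_{\beta_j,\delta_j}(R_j)\le(\mu(\xi)+o(1))U_{R_j}(y_j).$$
The ball contains its centre, so (5) gives the equivalence.

If instead $\delta_j\ge c\beta_j$ along a subsequence for some $c>0$, a constant profile $a>1$ close to one satisfies (3). The ratio to the nominal risk then has lower limit at least $a^\xi$ along that subsequence. This exceeds one when $\xi>0$. ∎

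**Proof of (6).** The case $p=\infty$ is immediate. For finite $p$, substitute $u=\int_0^t1/a$ and $f(u)=a(t)$. The objective becomes $\int_0^\infty u^{-\xi}f\,du$, with $\int f\le1$ and $\int f^p\le1$. For each $b>0$, Hölder's inequality bounds it by
$$
b+\|(u^{-\xi}-b)_+\|_{L^{p'}(0,\infty)}=b+b^{1-\gamma/p'}\big(p'\mathrm B(p',\gamma-p')\big)^{1/p'}.
$$
The minimum over $b$ is (6). At the minimizer, take $f$ proportional to $(u^{-\xi}-b)_+^{p'-1}$ with $\int f^p=1$. The first-order condition in $b$ says that $\int f=1$, so equality is attained. ∎

**Proof of Theorem 3.2.** Write $R=Q_\beta^{(\theta)}$. By (5) and (7), uniformly in $\theta$:

- $\log U_R(y)\sim\xi y\sim\log\rho_{1-\beta}(Q)$ for heavy tails;
- $U_R(y)\sim U_Q(y)\sim\rho_{1-\beta}(Q)$ for Weibull-type tails.

For fixed $\delta>0$ and small $\beta$, the constant profile $m(\delta/(2\beta))$ satisfies (3). Hence
$$
W_{\beta,\delta}(R)\ge U_R\big(y+\log m(\delta/(2\beta))\big). \tag{11}
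$$

**Part 1.** Suppose $\log m(t)=o(\log t)$, and fix a small $\eta>0$. For small $\beta$, (2) gives $H(s)\ge s^{1+\eta}$ for all $s\le\beta$, $\delta\in\Delta$ and $H\in\mathcal H_\delta$. Therefore
$$
1\le\frac{W_{\beta,\delta}(R)}{U_R(y)}\le
\begin{cases}e^{\xi\eta y}\,\mu((1+\eta)\xi)&\text{for heavy tails},\\[2pt]
(1+\eta)^{1/\gamma}\int_0^1w(t)\big(1+y^{-1}\log\tfrac1t\big)^{1/\gamma}dt&\text{for Weibull-type tails}.\end{cases}
$$
The last integral tends to one. Letting $\beta\to0$ and then $\eta\to0$ proves sufficiency.

If the growth condition fails, take $\delta=\max\Delta$. By Lemma 2.1, there are $\eta>0$ and a sequence $\beta\to0$ along which $\log m(\delta/(2\beta))\ge\eta y$. Along this sequence, (11) bounds the ratio of logarithms below by $1+\eta+o(1)$ for heavy tails. For Weibull-type tails, it bounds the ratio of risks below by $(1+\eta)^{1/\gamma}+o(1)$.

**Part 2.** For $z\ge y$, we have $U_R(z)=\ell(\beta^{-\theta})e^{\xi z}$, so the centres are $\xi$-regular. Apply Theorem 3.1 with $K_\infty=\mu(\xi)$, and divide by (5) for $Q$. Since $m(\delta/\beta)\sim m(1/\beta)$ uniformly on $\Delta$, this gives (8).

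**Part 3.** By (1) and $H(s)\le s$, the worst-case risk is $\ell(\beta^{-\theta})$ times a factor independent of $\theta$. Strong preservation would thus give $\ell(e^{\theta y})\sim\ell(e^{\theta'y})$ for all $\theta,\theta'\in\Theta$.

Then $\ell(e^{cy})\sim\ell(e^y)$ for all $c$ near one, and by iteration for all $c>0$. Hence $U_R(y)\sim U_Q(y)$. By (11), for $\delta=\max\Delta$ the ratio of risks is at least $(1+o(1))\,m(\delta/(2\beta))^\xi/\mu(\xi)$. This diverges, a contradiction. ∎

### A.2 Proofs from Section 4

If $\phi\in\mathrm{RV}(\infty)$, then $m$ is slowly varying. Thus $\tau(y)\sim y$ and $\tau(y+s)-\tau(y)\to s$. By monotonicity, it follows that
$$
\tau^{-1}(y)\sim y,\qquad \tau^{-1}(y+s)-\tau^{-1}(y)\to s. \tag{12}
$$
Also, $y+\log m(\delta e^y)=\tau(y)+o(1)$ locally uniformly in $\delta>0$. For $\xi$-regular centres and radii in a compact subset of $(0,\infty)$, Theorem 3.1 therefore reads
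$$
W_{\beta_j,\delta_j}(R_j)\sim\mu(\xi)\,U_{R_j}(\tau(y_j)). \tag{13}
$$

**Proof of Theorem 4.1.** **Sufficiency.** By (12), the stated $R$ satisfies Assumption 2 with the same $\xi$. Now use (13) and (5).

**Necessity.** Suppose $R$ satisfies statement 1 but $m$ is not slowly varying. The law $R$ is unbounded above, so its high quantiles are positive. Since $m$ is monotone, there are $\lambda>1$ and $t_j\to\infty$ with
$$m(2t_j)\ge\lambda^2m(t_j).$$
We show that a larger fixed radius at level $\beta$ can nearly reproduce the worst case at level $\beta/\lambda$.

Fix $\eta>0$ so small that $\eta'=\lambda^3\eta/(\lambda-1)<1$, and put $\beta=1/(\eta t_j)$. Choose $H\in\mathcal H_1$, with profile $a$, attaining $W_{\beta/\lambda,1}(R)$ up to a factor $1+o(1)$. On $(0,\beta]$, define
$$
\tilde a(s)=\max\{a(s/\lambda),\ \lambda^2m(t_j)\},\qquad \tilde H(s)=\int_0^s1/\tilde a .
$$
We have
$$\int_0^\beta\psi(\tilde a)\le\lambda+2\beta t_j=\lambda+2/\eta.$$
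So for large $j$, (3) holds with the fixed radius $\delta=\lambda+2/\eta+1$.

If $s\ge\lambda\eta\beta$, then (2) gives $a(s/\lambda)\le m(t_j)$, and hence $\tilde a(s)\ge\lambda^2a(s/\lambda)$. Split the integral defining $\tilde H$ at $\lambda\eta\beta$. For $t\in[\eta',1]$, we obtain
$$
\tilde H(\beta t)\le\lambda H(\eta\beta)+\frac{H(\beta t/\lambda)}{\lambda}
\le\Big(\frac{\lambda^2\eta}{t}+\frac1\lambda\Big)H(\beta t/\lambda)\le H(\beta t/\lambda).
$$
The middle step uses the convexity of $H$ and $H(0)=0$.

By (1), we also have $v_{1-H(s)}(R)\le W_{s,1}(R)$. Consequently,
$$
\begin{aligned}
W_{\beta,\delta}(R)&\ge\int_{\eta'}^1w(t)\,v_{1-H(\beta t/\lambda)}(R)\,dt\\
&\ge(1-o(1))\,W_{\beta/\lambda,1}(R)-\int_0^{\eta'}w(t)\,W_{\beta t/\lambda,1}(R)\,dt .
\end{aligned}
$$
Divide by $W_{\beta/\lambda,1}(R)$ and let $j\to\infty$. Statement 1, (5) and Potter's bound give
$$
\lambda^{-\xi}\ge1-\int_0^{\eta'}w(t)t^{-\xi}dt .
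$$
Letting $\eta\to0$ contradicts $\lambda>1$ and $\xi>0$. ∎

The next two lemmas are proved in Appendix B.

**Lemma A.1.** *There is $C_2=C_2(\varepsilon,M)$ such that, for all $g_1,g_2\in\mathcal G$ and $\theta\in\Theta$,*
$$
\sup_J\big(|g_1-g_2|+|g_1'-g_2'|\big)\le C_2\max_{1\le i\le4}|(g_1-g_2)(i\theta/4)|.
$$
*The minimum in Step 1 of Algorithm 1 is attained.*

**Lemma A.2.** *Almost surely,*
$$e_n:=\sup\{|\hat V(y)-V_Q(y)|:\ \varepsilon N/4\le y\le(1-\varepsilon)N\}\to0.$$

**Proof of Theorem 4.2.** We work on the event of Lemma A.2. All estimates are uniform in $\theta$.

**Step 1: accuracy.** Let $g\in\mathcal G$ be within $\omega$ of $V_Q(N\cdot)$ on $J$. At the four nodes, its distance from the data is at most $\omega+e_n$. The same is then true of $\hat g$. Lemma A.1 gives
$$
\sup_{x\in J}|\hat g(x)-V_Q(Nx)|\le\omega+2C_2(\omega+e_n).
$$
Let $\omega\downarrow\omega_Q(N)$ and put $C=2C_2+1$. Since $V_Q$ is nondecreasing, the maxima in Step 2 of the algorithm preserve such a bound. Thus
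$$
|V_{\hat Q_n}(y)-V_Q(y)|\le C(\omega_Q(N)+e_n),\qquad \theta N\le y\le(M+1)N. \tag{14}
$$

**Step 2: regularity.** The function $g_0(x)=\xi Nx$ lies in $\mathcal G$ and fits the data at the nodes with error $o(N)$. Hence $\hat g-g_0=o(N)$ at the nodes. By Lemma A.1 and the affine continuation, $\hat g'/N\to\xi$ uniformly on $[\theta,\infty)$.

If $\xi=0$, then $V_{\hat Q_n}$ has Lipschitz constant $o(1)$ on $(\theta N,\infty)$.

If $\xi>0$, then for large $n$ the function $\hat g$ increases on $[\theta,\infty)$, and $\hat g(1-\varepsilon/2)>\hat V(\theta N)$. In that case $V_{\hat Q_n}(y)=\hat g(y/N)$ for $y\ge(1-\varepsilon/2)N$.

In both cases, $(\hat Q_n,(1-\varepsilon/2)N)$ is $\xi$-regular. When $\phi\in\mathrm{RV}(\infty)$, (12) shows that $(\tilde Q_n,(1-\varepsilon/3)N)$ is also $\xi$-regular.

**Step 3: conclusion.** Take any sequence $\beta\in I_n$, and let $y=\log(1/\beta)$. Eventually $y\in[(1-\varepsilon/3)N,(M+1)N]$. In part 1, (13) gives
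$$
W_{\beta,\delta}(\tilde Q_n)\sim\mu(\xi)\,U_{\tilde Q_n}(\tau(y))=\mu(\xi)\,U_{\hat Q_n}(y).
$$
In part 2, Theorem 3.1(2) and (5) give the same equivalent for $W_{\beta,\delta}(\hat Q_n)$. Finally, $\rho_{1-\beta}(Q)\sim\mu(\xi)U_Q(y)$, and (14) completes the proof. ∎

**Proof of Corollary 4.1.** In case (a), $V_Q(Nx)=V_Q(N)+\gamma^{-1}\log x+o(1)$ uniformly on $J$.

In case (b), regular variation gives $\bar F_Q(U_Q(y))\sim e^{-y}$ and $V_Q(y)\sim\xi y$. Hence $V_Q(y)=\xi y+\xi\log A(\xi y)+o(1)$. Uniformly on $J$,
$$
V_Q(Nx)=\xi Nx+\xi\log A(\xi N)+\xi k\log x+o(1).
$$
In case (c), the approximating member of $\mathcal G$ is $c_0+c_1N^\vartheta x^\vartheta$. So $\omega_Q\to0$ in all three cases.

If $V_Q\in\mathrm{RV}(\vartheta)$ is unbounded, then $\vartheta\in[0,1]$, because $V_Q$ is nondecreasing and $O(y)$. The choice $g(x)=V_Q(N)x^\vartheta$ shows that $\omega_Q(N)=o(V_Q(N))$. On $I_n$, we have $\log\rho_{1-\beta}(Q)\ge(1-o(1))V_Q(N)$. Weak preservation now follows from (9). ∎

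The weak conclusion and case (a) remain true when $0\in\Delta$, as the statement in [6] allows. Indeed, $W_{\beta,\delta}(\tilde Q_n)$ is nondecreasing in $\delta$. It is also at least $U_{\tilde Q_n}(y)=U_{\hat Q_n}(y-o(y))$, to which (14) applies.

**Proof of Proposition 4.1.** Fix $q'\in(1,q)$. Let $\chi$ be the piecewise linear tent function with support $[q',2q]$ and peak $\chi(q)=1$. Choose integers $n_j$ such that $N_j=\log n_j$ satisfies $N_{j+1}\ge2qN_j$. For $\sigma\in\{0,1\}^{\mathbb N}$, put
$$
V_\sigma(y)=\xi y+\sum_j\sigma_j\,b(N_j)\,\chi(y/N_j).
$$
The summands have disjoint supports. Outside its corners, $V_\sigma'(y)\to\xi$ uniformly in $\sigma$. Taking $n_1$ large makes every $V_\sigma$ increasing.

Let $Q_\sigma$ be the law of $Z_i=\exp V_\sigma(Y_i)$, where the $Y_i$ are i.i.d. standard exponential. Its tail is in $\mathrm{RV}(-1/\xi)$. Also $\omega_{Q_\sigma}=O(b)$, because $V_\sigma(y)-\xi y=O(b(y))$. By (5), uniformly in $\sigma$,
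$$
\log\rho_{1-n_j^{-q}}(Q_\sigma)=\xi qN_j+\log\mu(\xi)+\sigma_jb(N_j)+o(1).
$$
For large $j$, an estimate with logarithmic error below $b(N_j)/3$ therefore determines $\sigma_j$.

Let the $\sigma_j$ be independent fair bits, independent of the $Y_i$. The event $\{\max_{i\le n_j}Y_i\le q'N_j\}$ has probability at least $1-n_j^{1-q'}$. On this event, the sample is a function of the $Y_i$ and $\sigma_1,\ldots,\sigma_{j-1}$ alone. So the probability in the proposition at $n=n_j$, averaged over $\sigma$, is at least $1/2-o(1)$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some $\sigma$. ∎

### A.3 Proofs from Section 5

**Proof of Theorem 5.1.** **Step 1: directions.** Let $h$ be continuous on the unit sphere. By Hoeffding's inequality and Borel–Cantelli, the average
$$n^{-1}\sum_ih(X_i/\|X_i\|)\mathbf 1\{\|X_i\|>N\}$$
is almost surely eventually within $n^{-1/3}$ of its mean. Moreover, $\bar F_Q(N)=n^{-o(1)}$. Applying this to $h=1$ and to a countable dense set of functions shows that the law of $S$ converges weakly to $\Psi$ almost surely.

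By Arzelà–Ascoli, $\mathcal L$ is relatively compact in the uniform norm on the sphere. Conditionally on the data, we therefore have $\mathbb E\,L(S)_+^\gamma\to c(L)^\gamma$ uniformly in $L$.

**Step 2: nominal quantiles.** Take any $y_n\ge N-\log c_+$. By Step 2 of the proof of Theorem 4.2, $U_{\tilde Q_n}(y_n+s)/U_{\tilde Q_n}(y_n)\to e^{\xi s}$ for every real $s$. Inverting gives
$$e^{y_n}\mathbb P\big(T>xU_{\tilde Q_n}(y_n)\big)\to x^{-\gamma}.$$
By monotonicity, this is uniform for $x$ bounded away from zero. Since $L(S)\le C_0$, conditioning on $S$ gives
$$
e^{y_n}\,\mathbb P\big(L(TS)>xU_{\tilde Q_n}(y_n)\big)=(c(L)/x)^\gamma+o(1),
$$
uniformly in $L$, for each $x>0$. Hence the quantile function of $L(TS)$ is $(c(L)+o(1))U_{\tilde Q_n}(y)$, uniformly in $L$ and $y\ge N-\log c_+$.

By [6, Lemma 6.1], the worst-case risk of $L$ over $\mathcal B_{\phi,\delta}(\tilde P_n)$ equals $W_{\beta,\delta}(\tilde P_n\circ L^{-1})$. Formula (1) uses only quantiles beyond level $1-\beta$. Therefore
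$$
\hat\rho_n(L)=(c(L)+o(1))\,W_{\beta,\delta}(\tilde Q_n). \tag{15}
$$

**Step 3: true quantiles.** Under Assumption 4, the law of $(\|X\|/t,X/\|X\|)$ given $\|X\|>t$ converges to the product of a Pareto$(\gamma)$ law and $\Psi$. Take $t=xU_Q(y)/C_0$, and apply the continuous mapping theorem along uniformly convergent sequences of losses. This gives
$$e^y\,\mathbb P\big(L(X)>xU_Q(y)\big)\to(c(L)/x)^\gamma$$
uniformly in $L$. Inverting and integrating the quantiles yields
$$
\rho_{1-\beta}(L)=(c(L)+o(1))\,\rho_{1-\beta}(Q). \tag{16}
$$

Divide (15) by (16) and apply (9) to obtain the first claim. Up to a uniform factor $1+o(1)$, both objectives are finite positive multiples of $c(L)$. This proves the second claim. ∎

## Appendix B. Proofs of Technical Lemmas

**Proof of Lemma 2.1.** For $x>1$, write $\psi(x)=\frac{\phi(x)}{x-1}(1-1/x)$. By convexity, $\psi$ is continuous, nondecreasing, and strictly increasing where it is positive. Thus $m$ is its continuous inverse on $[m(0),\infty)$.

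For each $k>0$, the bound $\psi(x)\ge x^k$ holds for large $x$ if and only if $m(t)\le t^{1/k}$ holds for large $t$. This proves part 1.

For $\lambda,c>1$ and $t=\psi(x)>0$, we have $\psi(\lambda x)>c\psi(x)$ if and only if $m(ct)<\lambda m(t)$. This proves the equivalence in part 2. The statement for finite $p$ is the inversion theorem [2, Theorem 1.5.12], applied to $\psi\in\mathrm{RV}(p-1)$. ∎

**Proof of Lemma A.1.** Let $D=x\,d/dx$. Since $D(D-1)g=x^2g''$, the family $\mathcal G$ is the union over $\vartheta\in[0,1]$ of the solution spaces of $(D-\vartheta)D(D-1)g=0$. A difference $h=g_1-g_2$ therefore solves
$$
(D-\vartheta_1)(D-\vartheta_2)D(D-1)h=0 .
$$
A nonzero solution of an equation with $k$ real factors $D-c$ has at most $k-1$ zeros in $(0,\infty)$. This follows by induction, applying Rolle's theorem to $x^{-c}h$.

Hence the linear map from the initial data $(h,Dh,D^2h,D^3h)(1)$ to $(h(i\theta/4))_{i\le4}$ is invertible. It depends continuously on $(\vartheta_1,\vartheta_2,\theta)$, which ranges over a compact set, so its inverse is uniformly bounded. The initial data in turn bound $h$ and $h'$ on $J$, uniformly in these parameters. This proves the inequality.

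Taking $g_2=0$ in this argument shows that a minimizing sequence in Step 1 has bounded initial data. Along a subsequence, these data and $\vartheta$ converge. Continuous dependence of solutions then gives a minimizer in $\mathcal G$. ∎

**Proof of Lemma A.2.** We use the standard order-statistic argument, as in [6]. Write $Z_i=U_Q(-\log\zeta_i)$ with $\zeta_i$ i.i.d. uniform on $(0,1)$. Then $\hat U(y)=U_Q(-\log\zeta_{k:n})$, where $k=\lfloor ne^{-y}\rfloor+1\ge n^\varepsilon$.

For fixed $\eta\in(0,1/2)$, the binomial Chernoff bounds give
$$\mathbb P(|n\zeta_{k:n}/k-1|>\eta)\le2e^{-c\eta^2k}$$
with an absolute constant $c>0$. These bounds are summable over $n$ and $n^\varepsilon\le k\le n$. By Borel–Cantelli, $-\log\zeta_{k:n}=y+o(1)$ almost surely, uniformly in the stated range. Assumption 2 and monotonicity give $V_Q(y+o(1))=V_Q(y)+o(1)$, which proves the lemma. ∎
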